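\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Py}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ltlf}{\textsc{LTL}_f}
\newcommand{\Ev}{\mathrm{Ev}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\U}{\mathbin{\mathbf{U}}}

\title{Near-Minimal State Spaces for Partially Observable Markov Decision Processes with Finite Linear Temporal Logic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
A constraint in finite linear temporal logic ($\ltlf$) on a partially observable Markov decision process (POMDP) is usually handled by a product with a deterministic automaton, whose size can be doubly exponential. The agent never observes this automaton, so it could just as well be randomized. We ask how many states an equivalent POMDP then needs under geometric stopping. To every formula of size $\ell$ we attach a combinatorial parameter $d$, its renewal dimension. We prove that a blow-up by a factor $2^{O(\ell(d+1))}$ always suffices, and that $2^{\Omega(d)}$ states are necessary when the expected horizon is long. We also show that the double exponential is caused by the ``until'' operator alone. With $k$ untils and any number of ``eventually,'' ``always'' and ``next'' operators, a factor $2^{2^k+O(\ell^2)}$ suffices, and $2^{\Omega(2^k)}$ can be necessary. Finally, we give nearly matching bounds in terms of the horizon, for both fixed and geometric stopping.
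\end{abstract}

\section{Introduction}

POMDPs describe agents that act on noisy measurements, and $\ltlf$~\cite{dv} describes the tasks that such agents must complete before they stop. Kalagarla et al.~\cite{source,followup} combine the two. They maximize an expected reward subject to a lower bound on the probability of satisfying a formula. Their method forms the product of the POMDP with a deterministic finite automaton (DFA) for the formula and calls an unconstrained solver on this product repeatedly. When the stopping time is geometric, a discounted solver can be used.

The price is the size of the DFA, which is doubly exponential in the worst case~\cite{kv}. This happens even if the only temporal operators are ``eventually'' and ``always'' (cf.~\cite{alt}). Other approaches to temporal objectives in POMDPs use deterministic or limit-deterministic automata and face a similar blow-up~\cite{bouton,ahmadi,zhou}. State reduction is an active subject for fully observed processes as well~\cite{gfm}.

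Partial observation offers an option that is absent in the fully observed case. The automaton state is hidden, so the automaton may toss coins without the agent exploiting the outcomes. Suppose that a robot must make its first delivery at one of $N$ locations that it has not visited before. A DFA stores the set of visited locations and needs $2^N$ states. A randomized monitor can secretly pick one location and watch only that one. It pays $N$ if the first delivery is made there legally, and $0$ otherwise. This monitor has $N+2$ states, and under every policy its expected payment equals the probability of completing the task.

In this paper, we determine how far this idea goes. \emph{How many states does a POMDP need in order to reproduce the satisfaction probability of every policy?} The answer is that random sampling can replace the memory for a test that is performed once, but not for a test that must be passed again and again. We measure the complexity of the repeated tests inside a formula by a Vapnik--Chervonenkis (VC) dimension, and we prove that they are the only obstruction.

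The closest earlier work is on randomized runtime monitors~\cite{csv}. For safety LTL, Kini and Viswanathan~\cite{kini} give exponential monitors with one kind of one-sided error and a doubly exponential lower bound for the other kind. They also give exponential monitors with an isolated cut-point for the fragment built on ``always.'' Such monitors separate good traces from bad ones, but they do not preserve the probability of satisfaction, which a constraint requires. Turakainen's construction~\cite{tur} (see~\cite{chen} for a recent sharp form) turns a weighted automaton into a probabilistic one at the cost of an exponentially decaying factor. Geometric stopping can absorb only a slow decay, and this makes our question a multi-letter form of the positive realization problem~\cite{bf}. Our proofs borrow the link between VC dimension and one-way communication from~\cite{knr}, rank-one idempotents from the representation theory of finite monoids~\cite{steinberg}, and the idea of guessing the behavior of eventualities from translations such as~\cite{eks}.

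We are not aware of earlier bounds on the least size of an equivalent POMDP. Our results are the following.
\begin{enumerate}
\item We construct a randomized product POMDP that can replace the product of~\cite{source}. Lower bounds on its monitor apply to every reformulation that keeps the actions and the values of all policies (Theorem~\ref{thm:equiv}).
\item For \emph{every} formula of size $\ell$, we determine the logarithm of the number of states needed at long horizons, up to a factor $O(\ell)$ (Theorem~\ref{thm:main}).
\item For a fixed stopping time, we prove a nearly tight trade-off between the number of states and the range of the rewards, and a lower bound that tolerates constant error (Theorem~\ref{thm:fixed}).
\item For geometric stopping with parameter $\gamma$ and formulas with $k$ untils, the worst-case logarithm of the number of states is $\min\{2^k,1/(1-\gamma)\}$, up to a factor $O(\ell^2)$ (Theorem~\ref{thm:geo}).
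\item For formulas built from ``eventually,'' ``always'' and ``next,'' one singly exponential product serves all stopping times (Theorem~\ref{thm:any}).
\end{enumerate}

\section{Preliminaries}

We write $[d]=\{1,\dots,d\}$, and $\one[\cdot]$ for the indicator of a statement. The sets of finite and infinite words over $\Sigma$ are $\Sigma^*$ and $\Sigma^\omega$, and $\varepsilon$ is the empty word. For matrices $M_\sigma$ indexed by letters, $M_w$ is their product along the word $w$. The norm $\|M\|$ is the largest absolute row sum.

\subsection{Labeled POMDPs}

We use the time-invariant model of~\cite{source}. A labeled POMDP $\mathscr M$ has finite sets $S$, $A$, $O$ of states, actions and observations, an initial distribution, transition and observation kernels, a reward $r:S\times A\to\R$, and a labeling $L:S\to\Sigma=2^{AP}$. A policy $\mu$ chooses actions from past actions and observations, possibly at random. The process stops at an almost surely finite time $T$, and
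\[
\mathcal R^{\mathscr M}(\mu)=\E_\mu\Big[\sum_{t=0}^T r(S_t,A_t)\Big].
\]
Stopping is \emph{geometric} if $T$ is independent of the process and $\Py[T=t]=(1-\gamma)\gamma^t$, where $0<\gamma<1$.

\subsection{Finite Linear Temporal Logic Specification}

Formulas are built from $\mathsf{true}$ and propositions by $\neg$, $\wedge$, $\X$ (strong next) and $\U$ (until), with the usual semantics on nonempty finite words~\cite{dv}. We abbreviate $\F\psi=\mathsf{true}\U\psi$ and $\G\psi=\neg\F\neg\psi$.

Fix a formula $\varphi$. Its size $\ell$ is its number of distinct subformulas. We let $AP$ consist of the propositions in $\varphi$, so $|\Sigma|\le2^\ell$. Subformulas of the form $\F\psi$ are \emph{eventualities} and form the set $\Ev$. The other subformulas $\psi_1\U\psi_2$ are \emph{proper untils}, and $k$ is their number. We put $f(w)=\one[w\models\varphi]$ and $f(\varepsilon)=0$. The probability of satisfaction is
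\[
\Py^{\mathscr M}_\mu(\varphi)=\E_\mu\big[f(L(S_0)\cdots L(S_T))\big].
\]
Temporal logic is \emph{aperiodic}~\cite{dg}: there is $n_0\ge1$ such that
\begin{equation}\label{eq:aper}
f(uw^{n_0}v)=f(uw^{n_0+1}v)\quad\text{for all }u,v,w\in\Sigma^*.
\end{equation}

\subsection{Types}

We recall the tableau construction~\cite{vw}. A \emph{type} is any set $\alpha$ of subformulas. For a letter $\sigma$, the type $\alpha'=\sigma\cdot\alpha$ is defined inductively. It contains $\mathsf{true}$, agrees with $\sigma$ on propositions, respects $\neg$ and $\wedge$, and satisfies
\begin{align*}
\X\psi\in\alpha'&\iff\psi\in\alpha,\\
\psi_1\U\psi_2\in\alpha'&\iff\psi_2\in\alpha'\text{ or }(\psi_1\in\alpha',\ \psi_1\U\psi_2\in\alpha).
\end{align*}
Words act by $(uv)\cdot\alpha=u\cdot(v\cdot\alpha)$. The subformulas satisfied by $w$ form the type $\tp(w)=w\cdot\emptyset$.

\begin{lemma}\label{lem:window}
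Let $v=v_0\cdots v_{\ell-1}$, let $\alpha_\ell$ be a type, and put $\alpha_i=v_i\cdot\alpha_{i+1}$. Once $v$ and the sets $\alpha_i\cap\Ev$ for $0\le i<\ell$ are given, $\alpha_0$ can take at most $2^k$ values.
\end{lemma}
\begin{proof}See Appendix~\ref{app:window}.\end{proof}

\section{Problem Formulation and Solution Strategy}

The planning problem of~\cite{source} is
\begin{equation}\tag{P1}\label{P1}
\max_\mu\ \mathcal R^{\mathscr M}(\mu)\quad\text{s.t.}\quad\Py^{\mathscr M}_\mu(\varphi)\ge1-\delta.
\end{equation}
We seek the smallest device that turns its constraint into an ordinary discounted reward.

A \emph{monitor} consists of a set $Q$ of $m$ states, an initial distribution $\iota$ (a row vector), and a stochastic matrix $D_\sigma$ for each letter. With rewards attached, it is a probabilistic reward machine~\cite{prm}. It is \emph{$\gamma$-faithful} if there are a discount factor $\beta\in(0,1)$ and vectors $c_\sigma\in\R^Q$ such that, for all $z\in\Sigma^\omega$,
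\begin{equation}\label{eq:faithful}
\sum_{t\ge0}\beta^t\,\iota D_{z_0\cdots z_{t-1}}c_{z_t}=(1-\gamma)\sum_{t\ge0}\gamma^tf(z_0\cdots z_t).
\end{equation}
The right side is the probability that $z$, stopped geometrically, satisfies $\varphi$. The rewards may have any sign and magnitude. Our problem is to find
\begin{equation}\tag{P2}\label{P2}
m_\gamma(\varphi)=\min\{|Q|:\text{the monitor is $\gamma$-faithful}\}.
\end{equation}

Our constructions have a stronger property. A monitor is \emph{$\rho$-exact} if some $g\in\R^Q$ satisfies
\begin{equation}\label{eq:exact}
\iota D_w\,g=\rho^{|w|}f(w)\quad\text{for all }w\in\Sigma^*.
\end{equation}
A DFA is $1$-exact. If $\gamma<\rho\le1$, a $\rho$-exact monitor is $\gamma$-faithful, with $\beta=\gamma/\rho$ and $c_\sigma=(1-\gamma)\rho^{-1}D_\sigma g$. The choice $\rho=(1+\gamma)/2$ gives $1/(1-\beta)\le2/(1-\gamma)$, so it at most doubles the effective horizon.

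\subsection{Randomized Product POMDP}

Take a $\gamma$-faithful monitor and put $\beta'=\max\{\beta,\gamma\}$. The product $\mathscr M^\times$ has discount factor $\beta'$ and state space $S\times(Q\cup\{\mathsf{on},\mathsf{off}\})$. Its first coordinate, actions and observations are those of $\mathscr M$.

The second coordinate is hidden. It starts in $\mathsf{on}$ with probability $1/2$ and is drawn from $\iota$ otherwise. The state $\mathsf{on}$ persists with probability $\gamma/\beta'$. When the system is in $s$, a state $q\in Q$ moves to $q'$ with probability $(\beta/\beta')D_{L(s)}(q,q')$. All remaining probability goes to the absorbing state $\mathsf{off}$. We define
\[
r^\times((s,\mathsf{on}),a)=2r(s,a),\qquad r^f((s,q))=2c_{L(s)}(q)
\]
for $q\in Q$, and let both rewards vanish elsewhere. Their expected discounted sums are $\mathcal R^\times(\mu)$ and $\mathcal R^f(\mu)$.

\begin{theorem}[Monitors and equivalent POMDPs]\label{thm:equiv}
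Let stopping be geometric with parameter $\gamma$.
\begin{enumerate}
\item[(i)] For every $\mathscr M$ and $\mu$, we have $\mathcal R^\times(\mu)=\mathcal R^{\mathscr M}(\mu)$ and $\mathcal R^f(\mu)=\Py^{\mathscr M}_\mu(\varphi)$.
\item[(ii)] Let $\mathscr M_0$ have $S=A=\Sigma$, $S_0=\emptyset$, $S_{t+1}=A_t$ and $L(s)=s$. Consider any discounted POMDP with action set $\Sigma$ in which the value of each action sequence equals its probability of satisfying $\X\varphi$ in $\mathscr M_0$. This POMDP has at least $m_\gamma(\varphi)$ states.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:equiv}.\end{proof}

By (i), the Lagrangian of~\eqref{P1} is unchanged. The algorithm of~\cite{source} and its guarantee therefore apply to $\mathscr M^\times$. By (ii), lower bounds on $m_\gamma$ also cover reformulations that are not products.

\section{A Decomposition Approach for Minimizing the Product POMDP}

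We first isolate the repeated tests in a formula. A language $K$ \emph{shatters $d$ suffixes} if there are words $v_j$ for $j\in[d]$ and $u_I$ for $I\subseteq[d]$ such that
\begin{equation}\label{eq:shatter}
u_Iv_j\in K\iff j\in I.
\end{equation}
The largest such $d$ is the VC dimension of $K$.

\begin{definition}\label{def:renewal}
A language $K\subseteq\Sigma^*$ with indicator $\kappa$ is a \emph{renewal component} of $\varphi$ if
\begin{enumerate}
\item[(a)] $\kappa$ is a linear combination of functions $w\mapsto f(uwv)$, and
\item[(b)] some nonempty word $e$ satisfies $\kappa(wew')=\kappa(w)\kappa(w')$ for all words $w,w'$.
\end{enumerate}
The \emph{renewal dimension} $d(\varphi)$ is the largest VC dimension of a renewal component.
\end{definition}

Condition (a) says that the test $K$ can be read off linearly from the specification. Condition (b) says that the test restarts after $e$ and must be passed each time.

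Two lemmas underlie our bounds. The first shows that any decay $\rho<1$ makes the interaction between the blocks of a triangular system free. The costs of the blocks then add, whereas in a DFA they can multiply.

\begin{lemma}\label{lem:assembly}
Let $f(w)=x_0M_wy_0$, where the real matrices $M_\sigma$ are block upper triangular with diagonal blocks $M^1_\sigma,\dots,M^p_\sigma$. For each $i$, let $X_i$ be a finite set of row vectors that spans block $i$ and satisfies $X_iM^i_\sigma\subseteq X_i\cup\{0\}$ for all $\sigma$. Then, for every $\rho\in(0,1)$, there is a $\rho$-exact monitor with $1+2\sum_i|X_i|$ states.
\end{lemma}
\begin{proof}See Appendix~\ref{app:assembly}.\end{proof}

The second shows that a small monitor loses a fixed fraction of its signal at each repetition of a test. No finite reward compensates for this loss.

\begin{lemma}\label{lem:index}
Let $d\ge1$. Draw $I\subseteq[d]$ and $j\in[d]$ uniformly and independently. Put $\xi=1$ if $j\in I$, and $\xi=-1$ otherwise.
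\begin{enumerate}
\item[(i)] For any stochastic $m\times m$ matrices $G_I$ and $H_j$,
\[
\big\|\E[\xi\,G_IH_j]\big\|\le\sqrt{2\ln m/d}.
\]
\item[(ii)] Let $K$ satisfy~\eqref{eq:shatter} and condition (b), with $|u_Iv_je|\le n$ for all $I,j$. Suppose that $\kappa(w)=\theta^{|w|}xD_wy$ for all $w$, where the $D_\sigma$ are stochastic $m\times m$ matrices, $x$ and $y$ are real vectors, and $0<\theta\le1/\gamma$. Then $\ln m\ge d\gamma^{2n}/8$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:index}.\end{proof}

The two lemmas meet because of aperiodicity. It forces every nonzero irreducible block in the minimal linear representation of $f$ to come from a renewal component. This gives our main result.

\begin{theorem}\label{thm:main}
Let $\varphi$ be any $\ltlf$ formula of size $\ell$ and renewal dimension $d$. There is $\gamma_0<1$ such that
\[
\exp(d/8)\ \le\ m_\gamma(\varphi)\ \le\ 2^{(\ell+2)(d+1)}
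\]
for all $\gamma\in(\gamma_0,1)$. The upper bound holds for every $\gamma$. Indeed, for every $\rho\in(0,1)$ there is a $\rho$-exact monitor of at most that size.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{remark}
A family of formulas thus has monitors with $2^{\mathrm{poly}(\ell)}$ states, uniformly in $\gamma$, if and only if its renewal dimension is polynomial in $\ell$.
\end{remark}

We next give bounds in terms of the syntax and the horizon. The lower bounds use one family. View the values of propositions $p_1,\dots,p_k$ as a \emph{location} in $\{0,\dots,2^k-1\}$, and let $b$ mark a \emph{delivery}. Put
\begin{equation}\label{eq:chi}
\nu_k=\neg\bigwedge_{i=1}^k\Big(p_i\leftrightarrow\big(\neg b\U(b\wedge p_i)\big)\Big),\quad\chi_k=\G(b\vee\nu_k).
\end{equation}
The formula $\chi_k$ has size $O(k)$ and $k$ proper untils. On words that end with a delivery, it says that no delivery is made at a location visited strictly between the previous delivery and this one. For the first delivery, all earlier positions count.

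\subsection{Fixed Stopping Time}

A monitor can store a block of letters and guess the type of the remaining word at the end of each block.

\begin{lemma}\label{lem:sampler}
If $n\ge1$ and $0<\rho\le2^{-\ell/n}$, there is a $\rho$-exact monitor with at most $2^{\ell(n+1)}$ states and $0\le g\le2^\ell$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:fixed}.\end{proof}

For constant $T$, any decay can be undone by scaling the terminal reward. The number of states must therefore be weighed against the range of that reward. We allow the matrices of the monitor to depend on time. The monitor has \emph{range} $R$ if its terminal reward lies in $[-R,R]$. It has \emph{error} $\eta$ if its expected terminal reward is within $\eta$ of $f(w)$ for every $w$ of length $T+1$.

\begin{theorem}\label{thm:fixed}
Let $T$ be constant.
\begin{enumerate}
\item[(i)] For every $\varphi$ and $n\ge1$, there is a monitor with error $0$, $\log_2m\le\ell(n+1)$ and $\log_2R\le\ell(1+(T+1)/n)$.
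\item[(ii)] If a monitor for $\chi_k$ has error $0$, $m\ge2$ states, and $d:=\lceil32\ln m\rceil<2^k$, then $\log_2R\ge\lfloor(T+1)/(d+1)\rfloor$.
\item[(iii)] If a monitor for $\chi_k$ has error $1/4$, $m\ge2$ states and range $R\ge1$, then
\[
\ln m=\Omega\big(\min\{2^k,T\}/\log_2^6(2R)\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:fixed}.\end{proof}

\subsection{Geometrically-distributed Time Horizon}

Under geometric stopping, large rewards no longer make up for a small state space.

\begin{theorem}\label{thm:geo}
Let $0<\gamma<1$.
\begin{enumerate}
\item[(i)] Every formula of size $\ell$ with $k$ proper untils satisfies
\[
\log_2m_\gamma(\varphi)\le\min\Big\{2^k+O(\ell^2),\ O\Big(\frac{\ell^2}{1-\gamma}\Big)\Big\}.
\]
\item[(ii)] We have $\ln m_\gamma(\chi_k)\ge d\gamma^{2d+4}/8$ for all $d\in[2^k]$. In particular, for $\gamma\ge1/2$,
\[
\ln m_\gamma(\chi_k)\ge2^{-11}\min\Big\{2^k,\Big\lfloor\frac1{1-\gamma}\Big\rfloor\Big\}.
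\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:geo}.\end{proof}

\begin{remark}\label{rem:geo}
The monitors in (i) are built from the types, without constructing the DFA, and satisfy $|g|\le(2^{\ell+1}/(1-\gamma))^{\ell+1}$. For rewards of this magnitude, the obstruction in (ii) persists under approximation. Let $\gamma\ge1/2$, and suppose that a monitor for $\chi_k$ satisfies~\eqref{eq:faithful} only up to an additive $1/64$, with $|c_\sigma|\le(1-\beta)R$. Then Theorem~\ref{thm:fixed}(iii) holds with $T+1=\lfloor1/(1-\gamma)\rfloor$. Both claims are proved in Appendix~\ref{app:geo}.
\end{remark}

\subsection{Arbitrary Stopping Time}

When there are few proper untils, no decay is needed.

\begin{theorem}\label{thm:any}
Every formula has a $1$-exact monitor with $2^{O(\ell^22^k)}$ states. Only its initial state is random, and $g$ takes values in $\{0,N\}$ for some $N\le\ell!(\ell+1)^\ell$.
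\end{theorem}
\begin{proof}See Appendix~\ref{app:any}.\end{proof}

Conditionally on the stopped run, the terminal reward of this monitor has mean $f(L(S_0)\cdots L(S_T))$. The monitor can therefore replace the DFA in~\cite{source} for every stopping time allowed there. For formulas built from $\F$, $\G$, $\X$ and Boolean connectives, it has $2^{O(\ell^2)}$ states.

\section{Examples}

We compare three tasks of size $O(k)$ in Table~\ref{tab}. In each, a list of visits followed by one delivery is accepted exactly when the delivery location is not in the list. Each therefore needs a DFA with at least $2^{2^k}$ states.

\begin{table}[h]
\centering
\caption{Numbers of states for three delivery tasks.}\label{tab}
\begin{tabular}{lccc}
\toprule
Task & DFA & $m_\gamma$, fixed $\gamma$ & $\sup_\gamma m_\gamma$\\
\midrule
First delivery & $\ge2^{2^k}$ & $\le2^k+2$ & $\le2^k+2$\\
Until-free & $\ge2^{2^k}$ & $2^{O(k^2)}$ & $2^{O(k^2)}$\\
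Every delivery & $\ge2^{2^k}$ & $2^{O(k^2)}$ & $2^{\Theta(2^k)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Delivery Tasks}

\paragraph{First delivery}
The task in the introduction is $(\neg b\wedge\nu_k)\U b$. It has $k+1$ proper untils, but its DFA has no cycles other than self-loops. Its transition matrices are thus triangular, so its irreducible blocks are one-dimensional and its renewal dimension is at most $1$ (Appendix~\ref{app:main}, Step~1). Here Theorem~\ref{thm:main} gives much more than a count of untils does.

\paragraph{Until-free}
Replace each $\neg b\U(b\wedge p_i)$ in $\chi_k$ by $\F(b\wedge p_i)$. No proper until remains, and Theorem~\ref{thm:any} applies.

\paragraph{Every delivery}
In $\chi_k$ the test restarts after each delivery. Both entries in the table come from Theorem~\ref{thm:geo}.

\subsection{Discussion}

The savings concern large specifications. The automata in the experiments of~\cite{source} have at most ten states and leave little to gain. Fewer states make belief updates and alpha-vector backups cheaper, but a larger reward range may slow an approximate solver, and we make no claim about total running time. The Monte-Carlo step of~\cite{source} is unaffected, since one can simulate $\mathscr M$ and evaluate $\varphi$ on the trace. Our lower bounds do not cover reformulations that add actions and preserve only the optimal value.

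\section{Conclusions}

We showed that the size of a POMDP equivalent to an $\ltlf$-constrained one is governed by the renewal dimension of the formula. Hidden randomization removes an exponential for all formulas without proper untils, and for all formulas at a fixed discount factor. It cannot do so for a complex test that is repeated over a long horizon. A factor $O(\ell)$ remains between the exponents in Theorem~\ref{thm:main}, and a factor $O(\ell^2)$ remains in the horizon-dependent bound of Theorem~\ref{thm:geo}.

\appendices

\section{Proof of Lemma~\ref{lem:window}}\label{app:window}

Let $i(\psi)$ be $\ell-1$ minus the nesting depth of $\X$ in $\psi$. Then $i(\psi)\ge0$. For each proper until $\psi$, fix the bit $\one[\psi\in\alpha_{i(\psi)}]$. We claim that these $k$ bits and the given data determine $\one[\psi\in\alpha_i]$ for every subformula $\psi$ and all $0\le i\le i(\psi)$.

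We use induction on $\psi$. Propositions are read from $v$, eventualities are given, and Boolean connectives are immediate. For $\X\psi$ at index $i\le i(\X\psi)$, we need $\psi$ at index $i+1\le i(\psi)$. For a proper until $\psi$, both arguments are known at all indices up to $i(\psi)$. Starting from the fixed bit, the rule for $\U$ determines $\psi$ at $i(\psi)-1,\dots,0$ in turn. This proves the claim, and the case $i=0$ is the lemma.

\section{Proof of Theorem~\ref{thm:equiv}}\label{app:equiv}

(i) The hidden coordinate does not affect the states, actions or observations of $\mathscr M$. Condition on their entire infinite sequence, and let $z$ be its sequence of labels. At time $t$, the hidden coordinate equals $\mathsf{on}$ with probability $\frac12(\gamma/\beta')^t$, and its mass on $Q$ is the vector $\frac12(\beta/\beta')^t\iota D_{z_0\cdots z_{t-1}}$. The two discounted sums therefore have conditional means $\sum_t\gamma^tr(S_t,A_t)$ and the left side of~\eqref{eq:faithful}. Since $T$ is independent and geometric, their expectations are $\mathcal R^{\mathscr M}(\mu)$ and $\Py_\mu^{\mathscr M}(\varphi)$.

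(ii) Under the action sequence $z$, the probability of $\X\varphi$ in $\mathscr M_0$ is $\sum_{t\ge1}(1-\gamma)\gamma^tf(z_0\cdots z_{t-1})$. This is $\gamma$ times the right side of~\eqref{eq:faithful}. The transition matrices of the given POMDP, with its rewards divided by $\gamma$, thus form a $\gamma$-faithful monitor.

\section{Proof of Lemma~\ref{lem:assembly}}\label{app:assembly}

Let $E$ be the block diagonal matrix whose $i$th block has the vectors of $X_i$ as rows. Since $X_i$ spans its block, $E$ has a block diagonal left inverse $E^+$. Let $M^\circ_\sigma$ be the block diagonal part of $M_\sigma$. By hypothesis, $EM^\circ_\sigma=\Delta_\sigma E$ for a block diagonal $0/1$ matrix $\Delta_\sigma$ with at most one $1$ in each row. The matrix $C_\sigma=E(M_\sigma-M^\circ_\sigma)E^+$ is strictly block upper triangular, and $(\Delta_\sigma+C_\sigma)E=EM_\sigma$.

Let $\Lambda$ be the diagonal matrix equal to $\tau^i$ on block $i$, and put
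\[
N_\sigma=\rho\,\Lambda^{-1}(\Delta_\sigma+C_\sigma)\Lambda .
\]
The conjugation fixes $\Delta_\sigma$ and multiplies block $(i,j)$ of $C_\sigma$ by $\tau^{j-i}$. As $\rho<1$, we have $\|N_\sigma\|\le1$ for all $\sigma$ when $\tau>0$ is small. With $x=x_0E^+\Lambda$ and $y=\Lambda^{-1}Ey_0$, we obtain $xN_wy=\rho^{|w|}f(w)$. Rescale $x$ and $y$ inversely so that $\|x\|\le1$.

The monitor has two states $(q,\pm1)$ for each row index $q$ of $E$, and one sink. It starts in $(q,\operatorname{sgn}x_q)$ with probability $|x_q|$. On $\sigma$, it moves from $(q,s)$ to $(q',s\cdot\operatorname{sgn}N_\sigma(q,q'))$ with probability $|N_\sigma(q,q')|$. All remaining probability goes to the sink. By induction on $w$, the probability of $(q,1)$ minus that of $(q,-1)$ is $(xN_w)_q$. Setting $g(q,s)=sy_q$, and $g=0$ at the sink, gives~\eqref{eq:exact}.

\section{Proof of Lemma~\ref{lem:index}}\label{app:index}

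(i) Since $H_j$ is stochastic, the absolute sum of row $q$ is at most
\[
\frac1d\sum_j\sum_{q'}\big|\E_I[\xi(I,j)G_I(q,q')]\big|.
\]
Let $s_{q'j}\in\{\pm1\}$ be the sign of the inner expectation, and put $Y_{q'}=\frac1d\sum_js_{q'j}\xi(I,j)$. The displayed quantity equals
\[
\E_I\sum_{q'}G_I(q,q')Y_{q'}\le\E_I\max_{q'}Y_{q'}.
\]
Each $Y_{q'}$ is an average of $d$ independent uniform signs, so $\E\exp(\lambda Y_{q'})\le\exp(\lambda^2/2d)$. Jensen's inequality gives $\E\max_{q'}Y_{q'}\le(\ln m)/\lambda+\lambda/(2d)$ for all $\lambda>0$. Optimizing over $\lambda$ proves (i).

(ii) Let $B=\E[\xi D_{u_I}D_{v_je}]$, and fix $w^*\in K$. Draw $t$ independent pairs $(I_i,j_i)$ with signs $\xi_i$, and let
\[
w=u_{I_1}v_{j_1}e\cdots u_{I_t}v_{j_t}e\,w^*.
\]
By condition (b), $\kappa(w)=1$ if all $\xi_i=1$, and $\kappa(w)=0$ otherwise. Hence
\[
xB^tD_{w^*}y=\E\Big[\theta^{-|w|}\kappa(w)\prod_i\xi_i\Big]\ge\gamma^{|w^*|}(\gamma^n/2)^t.
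\]
The left side is at most a constant times $\|B\|^t$. Letting $t\to\infty$ gives $\|B\|\ge\gamma^n/2$. Part (i) now yields $2\ln m/d\ge\gamma^{2n}/4$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Words act on functions $h:\Sigma^*\to\R$ by $(w\cdot h)(u)=h(uw)$. A \emph{module} is a real vector space with a linear action of words. It is \emph{simple} if it is nonzero and has no nonzero proper submodule. Let
\[
V=\operatorname{span}\{v\cdot f:v\in\Sigma^*\}.
\]
The function $v\cdot f$ depends only on $\tp(v)$, so $\dim V\le2^\ell$. By~\eqref{eq:aper}, $w^{n_0}$ and $w^{n_0+1}$ act identically on $V$ and on its subquotients. We use the Jordan--H\"older theorem in the following form. The simple subquotients of a finite-dimensional module are its composition factors, and these are the factors of any submodule together with those of the quotient.

\subsection{Upper Bound}

In a basis adapted to a composition series of $V$, the letters act by block upper triangular matrices, and $f(w)=(w\cdot f)(\varepsilon)$ has the form required in Lemma~\ref{lem:assembly}. Fix a diagonal block. It is a simple module $U$, and we write $M_w$ for the action on $U$. If all letters act as zero, then $\dim U=1$ and one vector suffices for this block. Assume otherwise.

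\emph{Step 1: a word of rank one.} Choose a nonempty word $s$ for which $M_s$ has the least positive rank. By simplicity, the spaces $M_w\operatorname{Im}M_s$ span $U$, so $M_sM_wM_s\ne0$ for some $w$. By minimality of the rank, $M_{sw}$ maps $\operatorname{Im}M_s$ bijectively onto itself. Hence, for $e=(sw)^{n_0}$, the matrix $M_e$ is a projection onto $\operatorname{Im}M_s$.

For any word $v$, minimality again shows that $M_{eve}$ is zero or restricts to a bijection of $\operatorname{Im}M_e$. A bijection whose powers $n_0$ and $n_0+1$ agree is the identity. Therefore
\begin{equation}\label{eq:zeroone}
M_eM_vM_e\in\{0,M_e\}.
\end{equation}
Take $0\ne y\in\operatorname{Im}M_e$. The vectors $M_vy$ span $U$, and $M_eM_vy\in\{0,y\}$ by~\eqref{eq:zeroone}. Thus $M_e=yx$ for a row vector $x$ with $xy=1$.

\emph{Step 2: a renewal component.} Put $\kappa(v)=xM_vy$. By~\eqref{eq:zeroone}, $\kappa$ takes values in $\{0,1\}$. Condition (b) follows from $M_e=yx$. For (a), note that $\kappa(w)$ is a linear function of the operator by which $w$ acts on $V$. The functions $v\cdot f$ span $V$, and the evaluations at words $u$ span its dual. So $\kappa(w)$ is a fixed linear combination of the numbers $(w\cdot(v\cdot f))(u)=f(uwv)$. It follows that $\kappa$ defines a language of VC dimension at most $d$.

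\emph{Step 3: counting.} Let $X=\{xM_u:u\in\Sigma^*\}$. This set is closed under the letters. The common kernel of its vectors is a submodule not containing $y$. The kernel is therefore zero, and $X$ spans the block.

Choose words $v_1,\dots,v_n$ such that the $M_{v_j}y$ form a basis of $U$. Then $xM_u$ is determined by the set $\{j:\kappa(uv_j)=1\}$. The Sauer--Shelah lemma~\cite{sauer} states that a family of subsets of $[n]$ of VC dimension at most $d$ has at most $\sum_{i\le d}\binom ni\le(n+1)^d$ members. Hence $|X|\le(2^\ell+1)^d$.

There are at most $2^\ell$ blocks. Lemma~\ref{lem:assembly} gives a $\rho$-exact monitor with at most $1+2^{\ell+1}(2^\ell+1)^d\le2^{(\ell+2)(d+1)}$ states. If $V=0$, one state suffices.

\subsection{Lower Bound}

The case $d=0$ is trivial. Let $K$ be a renewal component that shatters $d\ge1$ suffixes, and let $V_K=\operatorname{span}\{v\cdot\kappa:v\in\Sigma^*\}$. Condition~\eqref{eq:faithful} constrains only discounted sums along infinite words. Our task is to recover $\kappa$ from these sums.

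\emph{Step 1: $V_K$ is a composition factor of $V$.} By (b), $(ew)\cdot h=h(w)\kappa$ for all $h\in V_K$. Every nonzero submodule of $V_K$ thus contains $\kappa$, so $V_K$ is simple. By (a), we can write $\kappa(w)=\sum_{i=1}^pa_if(s_iws_i')$. The map that sends $(h_1,\dots,h_p)\in V^p$ to the function $w\mapsto\sum_ia_ih_i(s_iw)$ commutes with the action, and its image contains $\kappa$. Hence $V_K$ is a subquotient of $V^p$, and so a composition factor of $V$. By~\eqref{eq:shatter}, the functions $v_j\cdot\kappa$ are linearly independent. Thus $d\le\dim V_K\le2^\ell$, which also shows that $d(\varphi)$ is finite.

\emph{Step 2: two letters act differently on $V_K$.} Otherwise $\kappa(w)$ depends only on $|w|$. By (a) and~\eqref{eq:aper}, it is then constant on long words. But $d\ge1$, so $\kappa$ takes both values. Since $\kappa((we)^nw)=\kappa(w)$ for all $n$, it takes both values on arbitrarily long words, a contradiction.

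\emph{Step 3: discounting rarely removes $V_K$.} For $z\in\Sigma^\omega$, put
\[
h_z=(1-\gamma)\sum_{t\ge0}\gamma^t\,(z_0\cdots z_t)\cdot f\ \in V,
\]
and let $W_\gamma$ be the span of all differences $h_z-h_{z'}$. This is a submodule, because $h_{\sigma z}-h_{\sigma z'}=\gamma\,\sigma\cdot(h_z-h_{z'})$. We claim that $V_K$ is a composition factor of $W_\gamma$ for all but finitely many $\gamma$.

Let $W$ be the sum of all submodules of $V$ that do not have $V_K$ as a factor. Then $W$ does not have it either, so $V/W$ does. If the claim fails, then $W_\gamma\subseteq W$ for infinitely many $\gamma$. Fix letters $\sigma,\sigma'$, a word $v$, and a linear functional $\lambda$ on $V$ that vanishes on $W$. Take $z=\sigma v\sigma^\omega$ and $z'=\sigma'v\sigma^\omega$. Then $\lambda(h_z-h_{z'})/(1-\gamma)$ is a power series in $\gamma$ whose coefficients are eventually constant, by~\eqref{eq:aper}. It is a rational function with infinitely many zeros, so it vanishes identically. Its coefficient of $\gamma^{|v|}$ is $\lambda((\sigma v)\cdot f-(\sigma'v)\cdot f)$. As $\lambda$ and $v$ were arbitrary, $\sigma$ and $\sigma'$ act identically on $V/W$, and hence on $V_K$. This contradicts Step~2.

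\emph{Step 4: passing to the monitor.} Take a $\gamma$-faithful monitor with $m$ states. Put $\theta=\beta/\gamma<1/\gamma$ and $\hat h_z=\sum_t\beta^tD_{z_0\cdots z_{t-1}}c_{z_t}\in\R^Q$. Subtracting the instances of~\eqref{eq:faithful} for $uz$ and $uz'$ gives
\begin{equation}\label{eq:tails}
(h_z-h_{z'})(u)=\theta^{|u|}\,\iota D_u(\hat h_z-\hat h_{z'}).
\end{equation}
Let $\sigma$ act on $\R^Q$ by $\theta D_\sigma$. The map that sends $y$ to the function $u\mapsto\theta^{|u|}\iota D_uy$ commutes with the action. By~\eqref{eq:tails}, its image contains $W_\gamma$.

For all but finitely many $\gamma$, Step~3 therefore provides a submodule $Y\subseteq\R^Q$ and a surjective module map $\Pi:Y\to V_K$. The exceptional values depend only on $\varphi$ and $K$. Choose $y\in Y$ with $\Pi y=\kappa$, and extend the functional $y'\mapsto(\Pi y')(\varepsilon)$ from $Y$ to a row vector $x$. Then $\kappa(w)=\theta^{|w|}xD_wy$. Lemma~\ref{lem:index}(ii) gives $m\ge\exp(d\gamma^{2n}/8)$, where $n$ does not depend on $\gamma$. For $\gamma$ close to $1$, this bound exceeds $\lceil\exp(d/8)\rceil-1$. Since $m$ is an integer, $m\ge\exp(d/8)$.

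\section{Proofs of Lemma~\ref{lem:sampler} and Theorem~\ref{thm:fixed}}\label{app:fixed}

\subsection{Lemma~\ref{lem:sampler} and Part (i)}

The states are a sink and the pairs $(\alpha,u)$, where $\alpha$ is a type and $|u|<n$. There are at most $2^{\ell(n+1)}$ of them. Each $(\alpha,\varepsilon)$ with $\varphi\in\alpha$ has initial probability $2^{-\ell}$. On $\sigma$, the state $(\alpha,u)$ moves to $(\alpha,u\sigma)$ if $|u\sigma|<n$. Otherwise it moves to each $(\alpha',\varepsilon)$ with $(u\sigma)\cdot\alpha'=\alpha$ with probability $\rho^n$. This is possible because $2^\ell\rho^n\le1$. All remaining probability goes to the sink.

Write $w=w'u$, where $n$ divides $|w'|$ and $|u|<n$. By induction, the probability of $(\alpha,u)$ after reading $w$ is $2^{-\ell}\rho^{|w'|}\one[\varphi\in w'\cdot\alpha]$. Hence $g(\alpha,u)=2^\ell\rho^{|u|}\one[\alpha=\tp(u)]$, with $g=0$ at the sink, satisfies~\eqref{eq:exact}. For part (i), take $\rho=2^{-\ell/n}$ and the terminal reward $\rho^{-(T+1)}g$.

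\subsection{Parts (ii) and (iii)}

Let $1\le d<2^k$ and $t(d+1)\le T+1$. A \emph{round} $(I,j)$ has $d+1$ letters. For $i\le d$, its $i$th letter visits location $i$ if $i\notin I$, and location $0$ otherwise. Its last letter delivers at $j$. Concatenate $t$ independent uniform rounds, and pad to length $T+1$ with deliveries. The resulting word satisfies $\chi_k$ exactly when all signs $\xi_1,\dots,\xi_t$ equal $1$.

During round $i$, the monitor applies a matrix of the form $G_IH_j$. Put $C_i=\E[G_IH_j]$ and $B_i=\E[\xi G_IH_j]$. Then $\|C_i\|=1$, and $\|B_i\|\le\sqrt{2\ln m/d}$ by Lemma~\ref{lem:index}(i). Given the signs, the expected terminal reward is
\[
p(\xi_1,\dots,\xi_t)=\iota(C_1+\xi_1B_1)\cdots(C_t+\xi_tB_t)g',
\]
where $g'$ accounts for the padding and $|g'|\le R$.

For (ii), take $t=\lfloor(T+1)/(d+1)\rfloor$. The choice of $d$ gives $\|B_i\|\le1/4$. With error $0$, we have $p=\prod_i(1+\xi_i)/2$. Comparing the coefficients of $\xi_1\cdots\xi_t$ gives $2^{-t}\le4^{-t}R$, that is, $R\ge2^t$.

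For (iii), put $n=\lceil\log_2(12R)\rceil$, $t=6n^2+1$ and
\[
d=\min\{2^k,\lfloor(T+1)/t\rfloor\}-1.
\]
Suppose that $d\ge8t^2\ln m$. Then $\|B_i\|\le1/(2t)$, so the monomials of $p$ of degree above $n$ contribute at most
\[
R\sum_{i>n}\binom ti(2t)^{-i}\le R\,2^{-n}\le\frac1{12}.
\]
Deleting them leaves a polynomial of degree at most $n$ that is within $1/3$ of the conjunction of $t$ bits at every input. By Nisan and Szegedy~\cite{ns}, any such polynomial has degree at least $\sqrt{t/6}>n$. This contradiction shows that $d<8t^2\ln m$. Hence $\min\{2^k,T\}=O(t^3\ln m)$, which is (iii).

\section{Proofs of Theorem~\ref{thm:geo} and Remark~\ref{rem:geo}}\label{app:geo}

\subsection{Upper Bounds}

Put $\rho=(1+\gamma)/2$. For $n=\lceil2\ell/(1-\gamma)\rceil$ we have $\rho^n\le\exp(-\ell)\le2^{-\ell}$. Lemma~\ref{lem:sampler} gives the second bound in (i).

For the first bound, index rows and columns by types and put $M_\sigma(\alpha',\alpha)=\one[\alpha'=\sigma\cdot\alpha]$. With $x_0(\alpha)=\one[\varphi\in\alpha]$ and $y_0(\alpha)=\one[\alpha=\emptyset]$, we have $f(w)=x_0M_wy_0$. Group the types into blocks according to $\Phi=\alpha\cap\Ev$. Every eventuality in $\alpha$ also lies in $\sigma\cdot\alpha$. Ordering the blocks by decreasing $|\Phi|$ therefore makes $M_\sigma$ block upper triangular.

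Let $X_\Phi$ consist of all vectors $xM^\Phi_u$, where $x$ is a unit row vector of block $\Phi$ and $u\in\Sigma^*$. This is a spanning set of $0/1$ vectors that is closed under the letters. If $|v|=\ell$, then $M^\Phi_v$ has at most $2^k$ nonzero rows, by Lemma~\ref{lem:window}. Thus $xM^\Phi_{uv}$ is determined by $v$ and at most $2^k$ entries of $xM^\Phi_u$. Counting words shorter than $\ell$ separately, we get
\[
|X_\Phi|\le|\Sigma|^\ell\big(2^{2^k}+\ell\,2^\ell\big).
\]
There are at most $2^\ell$ blocks, so Lemma~\ref{lem:assembly} gives $2^{2^k+O(\ell^2)}$ states.

To bound $g$, follow Appendix~\ref{app:assembly} and let $E^+$ select the unit rows of $E$. Then $\|C_\sigma\|\le2^\ell$. Let $\Lambda$ equal $\tau^{-|\Phi|}$ on block $\Phi$, where $\tau=(1-\rho)2^{-\ell}$. Each nonzero entry of $C_\sigma$ is scaled by at most $\tau$, so $\|N_\sigma\|\le\rho(2-\rho)\le1$. Before the final rescaling, $\|x\|\le2^\ell\tau^{-\ell}$ and $|y|\le1$. Hence $|g|\le\tau^{-\ell-1}$, as stated in Remark~\ref{rem:geo}.

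\subsection{Lower Bounds}

Let $\varphi=\chi_k$, let $e$ be the letter that delivers at location $0$, and put $\kappa(w)=f(we)$. Since the test restarts after each delivery, $\kappa(wew')=\kappa(w)\kappa(w')$. Choose $d$ distinct locations and index them by $[d]$. Let $u_I$ visit those with index outside $I$, and let $v_j$ deliver at the $j$th. Then~\eqref{eq:shatter} holds and $|u_Iv_je|\le d+2$.

Let $z=e^\omega$ and $z'=e\,\emptyset\,e^\omega$. The letter $\emptyset$ visits location $0$. It violates $b\vee\nu_k$ both when the word ends there and when $e$ follows. Hence $h_z=\kappa$ and $h_{z'}=(1-\gamma)\kappa$. Identity~\eqref{eq:tails} holds for every $\gamma$, and it gives
\[
\kappa(w)=\theta^{|w|}\,\iota D_w(\hat h_z-\hat h_{z'})/\gamma .
\]
Lemma~\ref{lem:index}(ii) yields $\ln m\ge d\gamma^{2d+4}/8$. For $\gamma\ge1/2$ we have $\gamma^{1/(1-\gamma)}\ge1/4$, so $\gamma^{2d+4}\ge2^{-8}$ whenever $d\le1/(1-\gamma)$. This proves (ii).

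Finally, suppose that~\eqref{eq:faithful} holds up to $1/64$ and that $|c_\sigma|\le(1-\beta)R$. Put $n=\lfloor1/(1-\gamma)\rfloor$, so that $\gamma^{n+1}\ge1/8$, and let $g=\beta^n\gamma^{-n-1}(\hat h_z-\hat h_{z'})$. Then $|g|\le16R$. The subtraction that gave~\eqref{eq:tails} now gives $|\iota D_wg-\kappa(w)|\le1/4$ for $|w|=n$. The proof of Theorem~\ref{thm:fixed}(iii) uses only words that end with a delivery, and $\kappa=f$ on those. It therefore applies with $T+1=n$.

\section{Proof of Theorem~\ref{thm:any}}\label{app:any}

The positions of a word $s$ at which an eventuality $\psi$ holds form an initial segment. Let $t_\psi(s)$ be its length. The \emph{profile} of $s$ is the array of differences $t_\psi(s)-t_{\psi'}(s)$, each truncated to $[-\ell,\ell]$. A profile is determined by an ordering of $\Ev$ and the consecutive gaps truncated at $\ell$. The number $N$ of profiles is thus at most $\ell!(\ell+1)^\ell$.

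Let $K_\pi$ be the set of words that satisfy $\varphi$ and have profile $\pi$. The monitor draws $\pi$ uniformly, runs the minimal DFA of $K_\pi$, and pays $N$ in accepting states. The sets $K_\pi$ partition the language of $\varphi$, so this monitor is $1$-exact. It remains to bound the number of residuals $\{z\in\Sigma^*:wz\in K_\pi\}$.

Call $s$ \emph{admissible} if it is a suffix of a word with profile $\pi$, and put $\bar t_\psi(s)=\min\{t_\psi(s),\ell\}$. Note that $t_\psi(s)=\max\{t_\psi(us)-|u|,0\}$ for every $u$.

First, the vector $\bar t(s)$ takes at most $\ell^2+1$ values on admissible words. If it is nonzero, choose $\psi_0$ with the least positive $t_{\psi_0}(s)$. Then $\bar t_\psi(s)=0$ if $\pi_{\psi\psi_0}<0$, and $\bar t_\psi(s)=\min\{\bar t_{\psi_0}(s)+\pi_{\psi\psi_0},\ell\}$ otherwise. So $\psi_0$ and $\bar t_{\psi_0}(s)$ determine the vector.

Second, for admissible $s$, membership of $us$ in $K_\pi$ depends only on $u$, $\tp(s)$ and $\bar t(s)$. The first two determine $f(us)$. They also determine $t_\psi(us)\le|u|$ whenever $t_\psi(s)=0$. Now consider the entry $(\psi,\psi')$ of the profile of $us$.
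\begin{itemize}
\item If $t_\psi(s)$ and $t_{\psi'}(s)$ are both zero, it is already determined.
\item If both are positive, it equals $\pi_{\psi\psi'}$ by admissibility.
\item If only one is positive, say $t_\psi(s)$, it is the truncation of $t_\psi(s)+(|u|-t_{\psi'}(us))$. The second term is nonnegative, so it suffices to know $\bar t_\psi(s)$.
\end{itemize}

Now let $w=uv$ with $|v|=\ell$. If $vz$ is not admissible, then $wz\notin K_\pi$, whatever $u$ is. The vector $\bar t(vz)$ specifies the eventualities at the first $\ell$ positions of $vz$. By Lemma~\ref{lem:window} and the first observation, the pair $(\bar t(vz),\tp(vz))$ takes at most $(\ell^2+1)2^k$ values as $vz$ ranges over the admissible extensions of $v$. By the second observation, the residual of $w$ is determined by $v$ and a subset of these values. Including the words shorter than $\ell$, there are at most
\[
|\Sigma|^\ell\big(2^{(\ell^2+1)2^k}+\ell\big)
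\]
residuals. Summing over the $N$ profiles gives $2^{O(\ell^22^k)}$ states.

\end{document}
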